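# Optimal Power–Distortion Scaling for Gaussian Sources over Inhomogeneous Gaussian MAC Channels with Regular Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ sensors that report noisy measurements of a Gaussian source over a Gaussian multiple access channel (MAC), with one channel use per source sample. All parameters are polynomially bounded, and all results hold up to subpolynomial factors. We give a layered coding scheme and a converse for arbitrary measurement noises and channel gains. The converse covers all codes of all block lengths.

Under a total power constraint, the two bounds meet in the path-loss model, in which no sensor is close to both the source and the fusion center. They give the optimal mean squared error for regular placements, which include grids. They give the optimal error for every placement when a vanishing fraction of the samples may be disregarded. One power allocation, depending only on the rankings of measurement and channel qualities, attains these values.

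For equally spaced sensors on a line with square-law path loss and fixed total power, the optimal mean squared error is $L^{-6/5+o(1)}$. The uncoded, separate and joint schemes compared by Wei, Kannan, Iyengar and Rao cannot do better than $L^{-1-o(1)}$.

## 1. Introduction

The energy that a sensor network spends on an estimate depends on where its sensors are. A sensor near the source measures well but is heard poorly, and a sensor near the fusion center has the opposite problem. A power-efficient design has to combine the two kinds on one channel.

Homogeneous networks are well understood. Gastpar and Vetterli [2] obtained scaling laws from cut-set bounds, and Gastpar [3] proved that uncoded transmission is exactly optimal. Behroozi, Alajaji and Linder [4] and Tian, Chen, Diggavi and Shamai [5] extended this to asymmetric networks that satisfy a matching condition.

Wei, Kannan, Iyengar and Rao [1] asked how much total power an inhomogeneous network needs. They compared uncoded transmission, separate source and channel coding (SSCC), and a joint scheme (JSCC) based on [6]. For two sensors on a line with path loss, they found that no scheme is always best. To our knowledge, even the order of the minimum power in large networks of this kind has remained unknown. With $L$ equally spaced sensors, square-law path loss and unit total power, uncoded transmission has distortion of order $L^{-1}$, while the full-cooperation bound is of order $L^{-2}$.

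Our objective is to find the correct order over all codes. The contributions are the following.

- A layered scheme is proposed. Noisy sensors with good channels convey the leading digits of the source through a lattice sum, and accurate sensors beamform the remaining digits.
- A converse is proved for every network with polynomially bounded parameters. It shows that the measurement noise of a large group of sensors occupies part of the channel however they encode. Its main ingredient is an entropy bound for long sums that does not depend on the dimension.
- For path-loss networks under a total power constraint, the optimal distortion is determined up to subpolynomial factors. This holds in mean squared error for regular placements, and under an outage criterion for all placements.
- For the linear network with square-law path loss, distortion $L^{-\eta}$ with $0<\eta<2$ requires total power $L^{\min(2\eta-2,\ \eta-6/5)+o(1)}$.

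We do not determine constant factors. We also do not claim that the bounds meet in general networks, or in mean squared error for irregular placements.

The scheme uses known components: computation by lattice sums [7] and modulo modulation [8]. Frey, Bjelaković, Gastpar and Zhu [9] study analog computation and digital messages on a shared MAC in a different model. Our converse borrows the projection method for Fisher information of sums [14], submodularity of the entropy of sums [15], and Maurey's idea of approximating a mean by random sampling.

Section 2 sets up the model. Section 3 presents the scheme and Section 4 the converse. Section 5 treats power allocation, and Section 6 compares the schemes on the linear network. The lemmas are proved in the appendices.

## 2. System Model

The source is $S\sim\mathcal N(0,I_n)$. Sensor $i\le L$ observes $X_i=S+N_i$, where the noises $N_i\sim\mathcal N(0,I_n/s_i)$ are independent. It has channel gain $g_i$ and power $P_i$, and we put $p_i=g_iP_i$. Its signal $Y_i$, measured at the receiver, is a function of $X_i$ with $E|Y_i|^2\le np_i$. The fusion center forms an estimate $\hat S$ from
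$$Z=\sum_iY_i+W,\qquad W\sim\mathcal N(0,I_n).$$
The block length $n$ is arbitrary. Codes may use shared randomness, which time sharing can remove.

Let $\Lambda$ be a size parameter with $L\le\Lambda$, $\Lambda^{-1}\le s_i\le\Lambda$ and $p_i\le\Lambda$. Logarithms are natural, and $\ell=\log\Lambda$. We write $f\lesssim g$ if, for every $\varepsilon>0$, $f\le\Lambda^\varepsilon g$ for all large $\Lambda$. We write $f\doteq g$ if this holds in both directions. All asymptotic statements are uniform in the network and in $n$.

Let $D^*$ be the infimum of $E|S-\hat S|^2/n$. The *outage distortion* $D^o$ is the infimum of the values $D$ for which some code satisfies
$$\frac1n\sum_{m=1}^n\Pr\big(|S[m]-\hat S[m]|^2>D\big)\le\frac1\ell .$$
Markov's inequality gives $D^o\le\ell D^*$.

A *group* $(k,s,p)$ is a set of $k\ge1$ sensors, each with $s_i\ge s$ and $p_i\ge p$. For $t\ge1$ define the following maxima over groups, an empty maximum being zero:
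$$J_A(t)=\max_{s\le t}\,ks\min(1,kp),\qquad J_B(t)=\max_{s\ge t}\,tk^2p,$$
$$J_C(t)=\max_{s\le t\le ks}ksp,\qquad J_C^1(t)=\max_{s\le1,\ t\le ks}ksp .$$
These describe three ways of conveying the source at scale $t^{-1/2}$: analog averaging, beamforming, and computing a lattice sum. Set
$$J^-=\inf_{t\ge1}\max\{t,\,J_A(1),\,J_B(t),\,J_C^1(t)\},$$
$$J^o=\inf_{t\ge1}\max\{t,\,J_A(t),\,J_B(t),\,J_C^1(t)\},$$
$$J^+=\inf_{t\ge1}\max\{t,\,J_A(t),\,J_B(t),\,J_C(t)\}.$$
Taking $t=2\Lambda^2$ shows that $J^-\le J^o\le J^+\le2\Lambda^2$.

## 3. A Layered Scheme and Its Achievable Distortion

**Theorem 1.** *Every network of Section 2 satisfies $1/D^*\gtrsim J^-$ and $1/D^o\gtrsim J^o$.*

*Proof.* Fix a small $\varepsilon>0$, and put $\lambda=\Lambda^\varepsilon$ and $Q=\lceil\lambda^{1+\varepsilon}\rceil$. Let $J=J^-$ for the first claim and $J=J^o$ for the second. We may assume $J>\lambda^6$. Members of a group may add noise to their measurements, so we may take $s_i=s$ within a group.

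Uncoded transmission by a group with $s\le1$ gives $1/D\ge ks\min(1,kp)/4$. Since $J_A(t)\le tJ_A(1)$, we may assume $J_A(\lambda^2)<J$.

*Parameters.* Let $t_c$ be the largest $t$ with $J_C^1(t)\ge J$, or $1$ if there is none. For the first claim put $t_a=J$. For the second, let $t_a$ be the least $t$ with $\max\{t,J_A(t)\}\ge J$. In both cases
$$J_B(t)\ge J\qquad\text{for }t_c<t<t_a.\tag{1}$$
Put $t_0=\min(t_c,\,J/\lambda^6,\,t_a/\lambda^2)\ge1$ and
$$\delta_j=\frac{\ell}{\sqrt{t_0}\,\lambda^j},\qquad \tau_j=\frac{\lambda^2}{\delta_j^2},\qquad \Delta_j=\frac{\sqrt{J/t_0}}{\lambda^2Q^j}.$$
Let $r\ge0$ be the largest $j$ with $\Delta_j\ge\lambda$ and $\tau_j<t_a$. Then $r\le2/\varepsilon$, and for large $\Lambda$
$$\Delta_{j-1}\le\ell^{-1}\sqrt{J/\tau_j}\quad(j\ge1),\qquad \delta_r/\Delta_r\le\lambda^5/\sqrt J.\tag{2}$$
If $r\ge1$ then $t_0=t_c$, so (1) applies to $\tau_1,\dots,\tau_r$.

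The block length will depend only on $\varepsilon$. We disregard the events that a Gaussian or sub-Gaussian variable exceeds $\ell$ times its scale. Their total probability is $\Lambda^{-\omega(1)}$.

*Lattice layer.* If $J_C^1(t_0)<J$, then $t_0=1$. In that case omit this layer and set $\hat S_0=0$. Otherwise take a group with $s\le1$, $ks\ge t_0$ and $ksp\ge J$, and choose $K=\lceil t_0/s\rceil$ of its members at random. In channel use $m$, each chosen member sends
$$\Delta_0\lfloor\sqrt s\,X_i[m]+\omega_{im}\rfloor,$$
where the $\omega_{im}$ are independent uniform dithers on $[0,1)$. The average power of a member is at most $6\Delta_0^2K/k\le12p/\lambda^4$.

From the sum of these integers and the dithers, the receiver obtains an estimate $\hat S_0$ whose error is sub-Gaussian with variance parameter $O(1/t_0)$. In either case $\|\hat S_0-S\|_\infty\le\delta_0$.

*Beamforming layers.* For each $1\le j\le r$ and each channel use $m$, partition $\mathbb R^n$ into cubes of side $\delta_j$, with an independent uniform shift. Give the cubes independent uniform labels in $\{0,\dots,Q-1\}$. By (1), there is a group with $s\ge\tau_j$ and $k^2p\ge J/\tau_j$. Each member sends $\Delta_j/k$ times the label of the cube containing $X_i$. By (2), its amplitude is at most $\sqrt p/\ell$.

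*Analog layer.* This layer is used only if $\Delta_{r+1}\ge\lambda$. Then $t_a\le\tau_{r+1}<J$, so we are proving the second claim. By the minimality of $t_a$, there is a group with $s=t_a$ and $ks\min(1,kp)\ge J$. Each member sends $\Delta_r/(4k)$ times the fractional part of $X_i[m]/(4\delta_r)+\omega_m$, where $\omega_m$ is a common uniform dither. Again (2) bounds the amplitude by $\sqrt p/\ell$.

A sensor belongs to at most $r+2$ layers, so all power constraints hold.

*Decoding.* The beamforming layers, the analog layer and the noise add up to a value in $(-\Delta_r/2,\ \Delta_0-\Delta_r/2)$. Hence the lattice sum is recovered in every channel use.

Call use $m$ *bad* if, for some $j$, the point $S$ is within $\ell\delta_j/\lambda$ of a face of its cube. Given $S$, the uses are bad independently, each with probability $O(\ell/\lambda)$. In a use that is not bad, the members of each beamforming group all send the label of $S$, and rounding $Z[m]/\Delta_r$ recovers all $r$ labels. With $b=\lceil5/\varepsilon\rceil$, more than $b$ uses are bad with probability $o(\Lambda^{-4})$.

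The receiver selects any $x$ with $\|x-\hat S_0\|_\infty\le\delta_0$ whose labels agree with the decoded ones in at least $n-b$ uses of every layer. When at most $b$ uses are bad, $S$ qualifies, and any qualifying $x$ shares at least $n-2b$ labels with $S$ in every layer.

The points within $2\delta_{j-1}$ of $S$ have at most $(6n\lambda)^n$ different patterns of cubes in layer $j$. A point farther than $\delta_j$ from $S$ shares no cube with $S$. Hence the probability that some such point shares $n-2b$ labels with $S$ is at most
$$(6n\lambda)^n\,2^n\,Q^{-(n-2b)}=O(\lambda^{4b-\varepsilon n}).$$
This is below $\Lambda^{-4}$ for a suitable constant $n$. By induction on $j$, we get $\|x-S\|_\infty\le\delta_r$ except with probability $O(\Lambda^{-4})$.

If $\Delta_{r+1}<\lambda$, then (2) gives $\delta_r\le\lambda^9/\sqrt J$. Clipping $x$ to $[-\ell,\ell]^n$ yields mean squared error $O(\lambda^{18}/J)$.

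Otherwise the analog layer is present. Except with probability $O(\ell/\lambda)$, use $m$ is not bad and no wrap-around point separates the measurements of the analog group. The rounding remainder then gives their average modulo $4\delta_r$, and $x[m]$ resolves the ambiguity. The error is at most
$$\ell/\sqrt{ks}+16\ell\,\delta_r/\Delta_r\le\lambda^6/\sqrt J.$$
Since $\varepsilon$ is arbitrary, both claims follow. ∎

## 4. A Lower Bound on Distortion for Arbitrary Networks

**Theorem 2.** *Every network of Section 2 satisfies $1/D^*\lesssim1/D^o\lesssim J^+$.*

The content of the theorem is that $J_C$ involves the incoherent power $kp$ of a group, where a cut-set argument would give the coherent power $k^2p$.

Below, $w,w',w_i,\dots$ denote independent standard Gaussian vectors. We use three standard facts, which also hold with side information.

- **(F1)** $\frac{d}{d\gamma}I(Y;\sqrt\gamma Y+w)=\frac12\mathrm{mmse}(\gamma)$ [10]. Thus the information is concave in $\gamma$, and it lies between $\frac\gamma2\mathrm{mmse}(\gamma)$ and $\frac\gamma2\mathrm{mmse}(0)$.
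- **(F2)** Let $X=S+N$, where $S$ and $N$ are independent white Gaussian vectors with variance ratio $e=\sigma_S^2/\sigma_N^2$. Let $S\to X\to o$ be a Markov chain. Then $I(S;o)\le eI(X;o|S)\le eI(X;o)$ [11]. If $Ef(o)=0$, Gaussian maximal correlation gives $E|E[f|S]|^2\le eE|f|^2$.
- **(F3)** For independent summands, the increment $h(Y+Y'+W)-h(Y'+W)$ equals $I(Y;Y+Y'+W)$. It cannot increase when another independent summand is added to $Y'$.

### 4.1 Entropy of Long Sums

The first lemma concerns summands that cannot be decoded individually from Gaussian noise. Their sum has nearly Gaussian entropy growth, even if each summand has very low rate and the dimension far exceeds their number.

**Lemma 1.** *Fix $\varepsilon\in(0,1/10)$ and $\sigma\ge1$, and let $\Lambda$ be large. Let $\mu$ be a measure of mass at most $\Lambda$ on pairs $(\vartheta,Y)$, with $Y\in\mathbb R^d$ and $E[Y|\vartheta]=0$. Suppose that*
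$$\int YY^Td\mu\preceq2I,\qquad M:=\int E\,\mathrm{Cov}(Y\,|\,\vartheta,Y+\sigma w)\,d\mu\succeq\tfrac12I .$$
*For an integer $m\ge1$, take a Poisson process of intensity $m\mu$. Let $V_m$ be the sum of its $Y$'s and $\Theta_m$ the list of its $\vartheta$'s. Then, for every $d$,*
$$I(V_m;V_m+W\,|\,\Theta_m)\ge(1-2\varepsilon)\frac d2\log\frac m{\ell^{14}} .$$

*Proof.* See Appendix B. ∎

### 4.2 Information Carried by a Set of Noisy Sensors

In this subsection $S\sim\mathcal N(0,I_n/T)$ and $V=\sum_{i\in\mathcal C}Y_i$, where $|\mathcal C|\le\Lambda$ and the encoders are deterministic. Put $p_i=E|Y_i|^2/n$ and $e_i=s_i/T$. We assume that, for some $q\ge1$,
$$e_i\le\frac1{2\ell^2},\qquad\sum_{\mathcal C} p_i\le\Lambda^3,\qquad\sum_{\mathcal C} e_i\le q,\qquad\sum_{\mathcal C} e_ip_i\le q.\tag{3}$$

**Lemma 2.** *Assume (3), fix $\varepsilon\in(0,1/10)$, and let $\Lambda$ be large. For $\gamma\in[0,1]$ put $u_i=\sqrt{\gamma/q}\,Y_i+w_i$, $u=(u_i)$, and*
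$$h_0=h(V+W|u,S)-h(W).$$
*There are deterministic orthogonal projections $\Pi_j$ of rank $n-d_j$, for $1\le j\le\lceil4/\varepsilon\rceil$, such that*
$$\sum_iI(Y_i;\Pi_jY_i+w_i'\,|\,u_i)\le nK_j,\qquad K_j:=2\ell^2\Lambda^{j\varepsilon},\tag{4}$$
$$\frac{\varepsilon\ell}2\sum_jd_j\le h_0+50\,\varepsilon n\ell.\tag{5}$$

*Proof.* See Appendix C. ∎

**Proposition 1.** *Assume (3). Let $V_0$ be independent of $(X_i)_{i\in\mathcal C}$ given $S$, with $\operatorname{tr}\mathrm{Cov}(V_0)\le nq$. Then*
$$I(S;V+V_0+W)\le\frac n2\log q+o(n\ell).$$

*Proof.* Fix $\varepsilon$. We give the receiver side information $\Xi$ that says little about $S$. We then show that the remaining uncertainty in $V$ above the level $q$ is offset by $h_0$.

*Choice of $\gamma$.* Let $N=\lceil\ell^2\rceil$ and
$$R(\gamma)=\sum_iE\,\mathrm{Cov}\big(Y_i\,\big|\,\sqrt{\gamma/q}\,Y_i+w_i\big).$$
This matrix decreases with $\gamma$, and $\log\det(I+R(0))\le4n\ell$. So for some $\gamma\in\{0,\frac1N,\dots,\frac{N-1}N\}$, the matrices $R=R(\gamma)$ and $R'=R(\gamma+\frac1N)$ satisfy
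$$\log\det(I+R)-\log\det(I+R')\le4n/\ell.$$
Hence $R\le2(I+R')$ as quadratic forms on a subspace $\mathcal U$ of codimension $o(n)$. Apply Lemma 2 with this $\gamma$. By (F1) and (4),
$$\operatorname{tr}(\Pi_jR'\Pi_j)\le2qN\cdot nK_j.\tag{6}$$

*Side information.* Put $z_{ij}=(u_i,\Pi_jY_i+w_i')$ and $\beta_{ij}=\min\{1,1/(e_iK_j)\}$. Let the $\tilde z_{ij}$ be copies of the $z_{ij}$, independent of each other and of everything else given $S$. Let the $B_{ij}$ be independent Bernoulli$(\beta_{ij})$ variables. Let $\Xi$ consist of $u$, the $B_{ij}$, and those $\tilde z_{ij}$ for which $B_{ij}=1$. Conditional independence, (F2), (3) and (4) give
$$I(S;\Xi)\le\sum_ie_i\frac{np_i}{2q}+\sum_{i,j}\beta_{ij}e_i\Big(\frac{np_i}{2q}+I(Y_i;\Pi_jY_i+w_i'|u_i)\Big)=O(n/\varepsilon).\tag{7}$$

*Residual covariance.* Let $\Sigma=E\,\mathrm{Cov}(V|\Xi)$. Put $r_i=Y_i-E[Y_i|u_i]$ and $f_{ij}(z_{ij})=E[\Pi_jr_i|z_{ij}]$. From $\Xi$ one can estimate $\Pi_jV$ with error
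$$\sum_i\Big(\Pi_jr_i-\frac{B_{ij}}{\beta_{ij}}f_{ij}(\tilde z_{ij})\Big).$$
All terms are independent given $S$. Since $1/\beta_{ij}\le1+e_iK_j$, the average conditional covariance of this error is at most
$$\sum_i(2+e_iK_j)\,\Pi_jE[r_ir_i^T]\Pi_j .$$
Its conditional mean is $\sum_iE[\Pi_jr_i-f_{ij}(z_{ij})\,|\,S]$. By (F2), Cauchy–Schwarz, (F1) and (4), the second moment of that mean is at most
$$\Big(\sum_ie_i\Big)\sum_i\mathrm{mmse}(\Pi_jY_i|z_{ij})\le2nqK_j.$$
Therefore $\Pi_j\Sigma\Pi_j\preceq2\Pi_jR\Pi_j+E_j$, where $E_j\succeq0$ and $\operatorname{tr}E_j\le3nqK_j$.

On $\mathcal U\cap\operatorname{range}\Pi_j$, the form $\Sigma$ is thus at most $4I+4\Pi_jR'\Pi_j+E_j$. By (6), this matrix has trace $O(nq\ell^4\Lambda^{j\varepsilon})$. Consequently at most $d_j+o(n)$ eigenvalues of $\Sigma/q$ exceed $\Lambda^{(j+1)\varepsilon}$.

Every $x\ge0$ satisfies
$$\log(1+x)\le\log2+2\varepsilon\ell+\varepsilon\ell\,\#\{1\le j\le\lceil4/\varepsilon\rceil:\ x>\Lambda^{(j+1)\varepsilon}\}+x\Lambda^{-4}.$$
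Sum this over the eigenvalues of $\Sigma/q$, and use (5) and $\operatorname{tr}\Sigma\le n\Lambda^4$. We obtain
$$\tfrac12\log\det(I+\Sigma/q)\le h_0+O(\varepsilon n\ell).\tag{8}$$

*Conclusion.* Let $Z=V+V_0+W$. Conditioning on $V_0$ gives $h(Z|\Xi,S)\ge h(W)+h_0$. The Gaussian bound on entropy gives
$$h(Z|\Xi)-h(W)\le\tfrac12\log\det\big(I+2\Sigma+2\,\mathrm{Cov}V_0\big)\le\tfrac n2\log(2q)+\tfrac n2+\tfrac12\log\det(I+\Sigma/q).$$
With (7) and (8), this yields $I(S;Z)\le\frac n2\log q+O(\varepsilon n\ell)$ for large $\Lambda$, with an absolute implied constant. As $\varepsilon$ is arbitrary, the proposition follows. ∎

### 4.3 Proof of Theorem 2

Choose $t\ge1$ such that $H:=\max\{t,J_A(t),J_B(t),J_C(t)\}\le2J^+$. Put $T=t\ell^3$ and $q=\ell^5H/t$.

The sensors with $p_i<\Lambda^{-2}$ have total amplitude $\sum\sqrt{p_i}\le1$. Divide the other sensors into $O(\ell^2)$ dyadic classes, with $s_i\in[s,2s)$ and $p_i\in[p,2p)$. A class of size $k$ is a group $(k,s,p)$ of one of four types:

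1. $ks<t$.
2. $s\ge t$. Then $k^2p\le H/t$.
3. $s<t\le ks$ and $kp\le1$. Then $k^2sp\le H$.
4. $s<t\le ks$ and $kp>1$. Then $ks\le H$ and $ksp\le H$.

Give the receiver the shared randomness and all type 1 measurements, whose total precision is $O(t\ell^2)$. Give it also an independent Gaussian observation of $S$ that raises the posterior precision to exactly $T$. Call all this information $\mathcal G$. Given $\mathcal G$, the source is white Gaussian with variance $1/T$ and known mean, and the type 1 signals are known.

Let $\mathcal C$ be the set of type 4 sensors. Let $V_0$ be the sum of the signals of types 2 and 3 and of the sensors with $p_i<\Lambda^{-2}$. By (F2), type 3 has average conditional variance at most
$$n\sum p_i+n\Big(\sum\sqrt{e_ip_i}\Big)^2.$$
Bounding the other terms of $V_0$ by the triangle inequality, we get $E\operatorname{tr}\mathrm{Cov}(V_0|\mathcal G)=O(n\ell^4H/t)$. On $\mathcal C$ we have $e_i\le2/\ell^3$ and $\sum p_i\le\Lambda^2$, and both $\sum e_i$ and $\sum e_ip_i$ are $O(H/t)$.

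Take a code that meets the outage criterion at level $D$. By Markov's inequality, there is a value of $\mathcal G$ for which the hypotheses of Proposition 1 hold with the conditional powers, and for which the conditional outage probabilities $f_m$ average at most $10/\ell$. Condition on this value. Then
$$h(S[m]\,|\,Z)\le\log2+(1-f_m)\log(2\sqrt D)+\frac{f_m}2\log\frac{2\pi e}{Tf_m}.$$
If $TD\le1$, summing over $m$ gives
$$\Big(1-\frac{10}\ell\Big)\frac n2\log\frac1{TD}-O(n)\le I(S;Z)\le\frac n2\log q+o(n\ell).$$
Since $\log q=O(\ell)$, in all cases $1/D\lesssim Tq\lesssim J^+$. ∎

## 5. Optimal Power Allocation to Minimize the Total Transmission Power

Fix a constant $c\ge1$. A *path-loss network* is a network in which
$$s_i\ge1,\qquad g_i\ge1,\qquad\min(s_i,g_i)\le c\quad\text{for every }i.$$
For example, let the source and the fusion center be at a fixed distance $d_0$, and let every sensor be within unit distance of both. As in [1], let $s_i$ and $g_i$ be fixed negative powers of the sensor's distances to these two points. One of those distances is at least $d_0/2$, so every such placement gives a path-loss network.

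Let $D^*(P)$ and $D^o(P)$ be the optimal distortions subject to $\sum P_i\le P$, and assume $L,s_i,Pg_i\le\Lambda$. Let $g(t)$ be the $\lceil t\rceil$-th largest gain, with $g(t)=0$ for $t>L$. Define
$$a(t)=t\cdot\#\{i:s_i\ge t\},\qquad a^*(t)=\max_{1\le s\le t}a(s),\qquad J_U=\max_{1\le k\le L}k\min\{1,Pg(k)\},$$
$$F^-(P)=\inf_{t\ge1}\max\{J_U,\ t,\ Pa(t),\ Pg(t)\},$$
$$F^+(P)=\inf_{t\ge1}\max\{J_U,\ t,\ Pa(t),\ Pg(t),\ \min(1,P)\,a^*(t)\}.$$

Call a family of path-loss networks *regular* if $a^*(t)\lesssim\max\{L,t,a(t)\}$ uniformly in $t$. This holds if, for some $\theta>0$, the count $\#\{i:s_i\ge t\}$ is of order $Lt^{-\theta}$ for $1\le t\le\max s_i$, and $\max s_i$ is of order $L^{1/\theta}$. Grids whose nearest sensor is about one spacing from the source have this property, in any dimension and for any path-loss exponent.

**Theorem 3.** *Every path-loss network satisfies*
$$1/D^o(P)\doteq F^+(P),\qquad F^-(P)\lesssim1/D^*(P)\lesssim F^+(P).$$
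*For regular networks, $1/D^*(P)\doteq F^-(P)$. The achievability statements all hold with the allocation*
$$P_i=\frac{P}{2+2\log L}\Big(\frac1{\pi_s(i)}+\frac1{\pi_g(i)}\Big),\tag{9}$$
*where $\pi_s(i)$ and $\pi_g(i)$ are the ranks of sensor $i$ in decreasing order of $s_i$ and of $g_i$.*

*Proof.* Put $P'=P/(2+2\log L)$. Allocation (9) has total power at most $P$. It provides the groups $(k,t,P'/k)$ with $k=\#\{i:s_i\ge t\}$, and the groups $(k,1,P'g(k)/k)$ for all $k\le L$. Hence
$$J_B(t)\ge P'a(t),\quad J_C^1(t)\ge P'g(t),\quad J_A(1)\ge\tfrac{P'}PJ_U,\quad J_A(t)\ge\min(1,P')\,a^*(t).$$
Theorem 1 now gives the achievability statements.

For the converse, fix any allocation and any $t\ge1$. Let $F$ be the maximum at $t$ in the definition of $F^+$. By Theorem 2 it suffices to prove $J^+=O(F)$.

At least half the members of a group have gain at most $g(k/2)$, so $kp\le2Pg(k/2)$. If $s>c$, all members have gain at most $c$, so $kp\le cP$. We evaluate the terms of $J^+$ at $2ct$.

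- A group counted in $J_B(2ct)$ has $s>c$ and contributes at most $2c^2Pa(t)$.
- A group counted in $J_A(2ct)$ contributes at most $4cJ_U$ if $s\le c$. If $s>c$, it contributes at most $c\min(1,P)a(s)\le2c^2\min(1,P)a^*(t)$.
- A group counted in $J_C(2ct)$ with $s\le c$ has $k\ge2t$, and contributes at most $2cPg(t)$. If $s>c$, it contributes at most $2c^2Pt$.

If $P\le1$ or $a(t)>0$, then $Pt\le F$ and we are done. Otherwise $F\ge a^*(t)$, and every group has $ks\le a^*(t)$. Evaluating $J^+$ at $2a^*(t)$ then gives $J^+\le2F$.

Finally, $\min(1,P)L\le J_U$, so regularity implies $F^+\lesssim F^-$. ∎

## 6. Energy Consumption Comparison for the Linear Network

We return to the topology and the square-law path loss of [1]. The source and the fusion center are at unit distance, with $L$ equally spaced sensors between them:
$$s_i=\Big(\frac{L+1}i\Big)^2,\qquad g_i=\Big(\frac{L+1}{L+1-i}\Big)^2 .$$

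**Theorem 4.** *For this network and $P=L^\gamma$, we have $D^*(P)=L^{-\eta+o(1)}$, where*
$$\eta=\begin{cases}1+\gamma/2,&-2\le\gamma\le-2/5,\\ \gamma+6/5,&-2/5\le\gamma\le4/5,\\ 2,&\gamma\ge4/5.\end{cases}$$
*Consequently, for $0<\eta<2$, the minimum total power for mean squared error $L^{-\eta}$ is $L^{\min(2\eta-2,\ \eta-6/5)+o(1)}$.*

*Proof.* This is a regular path-loss network with $c=4$, and $\Lambda$ can be taken to be a fixed power of $L$. Up to constant factors,
$$a(t)=L\sqrt t\ \ (t\le(L+1)^2),\qquad g(t)=L^2/t^2\ \ (t\le L),\qquad J_U=L\min(1,\sqrt P).$$
On $1\le t\le L^2$, the minimum of $\max\{a(t),g(t)\}$ is of order $L^{6/5}$, and it is attained near $t=L^{2/5}$. Hence $F^-$ is at least of order
$$\max\{J_U,\ \min(PL^{6/5},L^2)\}.$$
This order is attained at $t=L\sqrt P$ when $\gamma\le-4/5$, at $t=L^{2/5}$ when $|\gamma|\le4/5$, and at $t=2(L+1)^2$ when $\gamma\ge4/5$. Theorem 3 completes the proof. ∎

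To compare with the three schemes of [1], let $\mathcal N$ be the set of sensors in the half of the line next to the source. These have $g_i\le4$, and all other sensors have $s_i\le4$.

For uncoded transmission, $Y_i=\alpha_iX_i$ with $\alpha_i^2\le p_i$. Cauchy–Schwarz gives
$$\frac1D-1=\frac{(\sum\alpha_i)^2}{1+\sum\alpha_i^2/s_i}\le2\sum_{i\notin\mathcal N}s_i+2\Big(\sum_{i\in\mathcal N}\sqrt{p_i}\Big)^2\le8L(1+P).$$

For SSCC and JSCC we use the rate conditions of [1, Section 3], with their parameters $r_i$. The condition for the set of all sensors gives $\sum r_i=O(\log L)$, so the sensors outside $\mathcal N$ supply precision $O(\log L)$. The condition for $\mathcal N$ then gives $1/D=O((1+P)\log L)$ for SSCC and $1/D=O((1+LP)\log L)$ for JSCC.

| Scheme | Distortion at $P=1$ | Power for $D=L^{-\eta}$, $1<\eta<2$ |
|---|---|---|
| SSCC | $\Omega(1/\log L)$ | at least $L^{\eta-o(1)}$ |
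| JSCC | $\Omega(1/(L\log L))$ | at least $L^{\eta-1-o(1)}$ |
| Uncoded | $\Theta(1/L)$ | at least $L^{\eta-1-o(1)}$ |
| Best code | $L^{-6/5+o(1)}$ | $L^{\eta-6/5+o(1)}$ |

In the range $1<\eta<2$, each of the three schemes therefore spends at least $L^{1/5-o(1)}$ times the necessary power. At $P=1$, the layered code lets the $L^{2/5}$ sensors nearest the fusion center reduce the distortion to about $L^{-2/5}$ through a lattice sum. Beamforming from near the source supplies the remaining factor $L^{-4/5}$.

## Appendix A. Two Auxiliary Lemmas

Let $U_\rho F(x)=E_yF(\rho x+\sqrt{1-\rho^2}\,y)$, with $y$ standard Gaussian. This operator multiplies the degree-$k$ Hermite component of $F$ by $\rho^k$.

**Lemma 3.** *Let $F$ and $H$ be symmetric $d\times d$ matrix functions of a standard Gaussian vector of any dimension. Suppose that $\|F\|_{op}\le1$, $H\succeq0$, $E\operatorname{tr}H\le2d$ and $E\operatorname{tr}H^2\le\Lambda^2d$. Then, uniformly for $0\le\rho\le1/\ell$,*
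$$E\operatorname{tr}\big(H\,(U_\rho F-EF)\big)=o(d).$$

*Proof.* Put $\Gamma=U_\rho F-EF$. Then
$$\partial_k\Gamma(x)=\frac{\rho}{\sqrt{1-\rho^2}}\,E_y\big[y_kF(\rho x+\sqrt{1-\rho^2}\,y)\big].$$
Bessel's inequality, applied to $Fv$ for each vector $v$, gives $\sum_k(\partial_k\Gamma)^2\preceq2\rho^2I$.

We use two known inequalities. For convex $\Phi$ and centered $\Gamma$, Pisier [12] shows that $E\Phi(\Gamma(x))\le E\Phi(\frac\pi2\sum_ky_k\partial_k\Gamma(x))$. For fixed symmetric matrices $A_k$, $E\operatorname{tr}\exp(\sum y_kA_k)\le\operatorname{tr}\exp(\frac12\sum A_k^2)$ [13]. Together these give $E\operatorname{tr}e^{\theta\Gamma}\le d\,e^{3\theta^2\rho^2}$ for all real $\theta$.

Let $\nu$ be the number of eigenvalues of $\Gamma$ whose modulus exceeds $\ell^{-1/4}$. Chernoff's bound gives $E\nu\le2d\exp(-\ell^{3/2}/12)$. Since $\|\Gamma\|_{op}\le2$,
$$|\operatorname{tr}H\Gamma|\le\ell^{-1/4}\operatorname{tr}H+2\sqrt{\nu\operatorname{tr}H^2}.$$
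Taking expectations and applying Cauchy–Schwarz completes the proof. ∎

**Lemma 4.** *Let $V$ be square integrable, with side information $\Theta$. Let $\Pi$ be an orthogonal projection, and let $\tau,\sigma_1>0$. There is a proximal map $\eta$ on the range of $\Pi$, depending on $\Theta$, such that*
$$E\big|\eta\big(\Pi(V+\sqrt\tau W)\big)-\Pi V\big|^2\le\mathrm{mmse}(\Pi V\,|\,\Theta,V+\sigma_1w)+\frac{2\sqrt\tau}{\sigma_1}E|V|^2 .$$
*In particular, $\eta$ is Lipschitz, and its Jacobian is symmetric with eigenvalues in $[0,1]$ almost everywhere.*

*Proof.* Condition on $\Theta$. Define the convex function
$$\Psi(x)=\log E\exp\big(\langle x,V\rangle-|V|^2/2\sigma_1^2\big).$$
For $o=V+\sigma_1w$, the posterior mean of $V$ is $\hat V=\nabla\Psi(o/\sigma_1^2)$. The quantity $E\Psi(o/\sigma_1^2)$ is a relative entropy and hence nonnegative. So the convex conjugate satisfies
$$E\Psi^*(\hat V)\le E\langle o,\hat V\rangle/\sigma_1^2=E|V|^2/\sigma_1^2 .$$
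Jensen's inequality gives $E\Psi(\Pi W/\sigma_1)\le0$.

Let $\Phi$ be the conjugate of the restriction of $\Psi$ to the range of $\Pi$. Then $\Phi(\Pi\hat V)\le\Psi^*(\hat V)$. Put $\beta=\sigma_1\sqrt\tau$, and let $\eta(y)$ minimize $\frac12|y-v|^2+\beta\Phi(v)$ over $v$. Comparing the minimizer with $v=\Pi\hat V$ gives
$$\tfrac12|\eta-\Pi V|^2\le\tfrac12|\Pi(\hat V-V)|^2+\big[\sqrt\tau\langle W,\eta\rangle-\beta\Phi(\eta)\big]-\sqrt\tau\langle W,\Pi\hat V\rangle+\beta\Phi(\Pi\hat V).$$
By Fenchel's inequality, the bracket is at most $\beta\Psi(\Pi W/\sigma_1)$. Since $W$ is independent of $\hat V$, taking expectations proves the lemma. ∎

## Appendix B. Proof of Lemma 1

Both steps of the proof use one identity. For $\tau\ge\sigma^2$, write $\sqrt\tau W=\sigma w+\sqrt{\tau-\sigma^2}\,w'$, so that $w$ and $W$ have correlation $\rho=\sigma/\sqrt\tau$. For each summand of a sum $V$ form the residual
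$$\xi=Y-E[Y\,|\,\vartheta,Y+\sigma w],$$
using the *same* $w$ for all summands. Let $G$ be the sum of the residuals, and put $b(w)=E[G|w]$.

Given $\Theta$, $w'$ and the other summands, $V+\sqrt\tau W$ is a function of $Y+\sigma w$. Hence, for every square-integrable $\phi=\phi(\Theta,V+\sqrt\tau W)$,
$$0=E\langle G,\phi\rangle=E\langle G-b,\phi\rangle+E\langle b,\phi\rangle.\tag{10}$$
Also $E\xi=0$ and $E[\xi w^T]=-E[\xi Y^T]/\sigma=-E[\xi\xi^T]/\sigma$.

**Step 1: the sum $V=V_1$ remains uncertain in almost every direction.** Put $\sigma_1=\ell^3$ and $M_1=E\,\mathrm{Cov}(V\,|\,\Theta_1,V+\sigma_1w)$. We show that fewer than $\varepsilon d$ eigenvalues of $M_1$ are below $\varepsilon^2/100$.

Take $\rho=\ell^{-2}$, so that $\sqrt\tau=\sigma\ell^2$. Let $\Pi$ be any projection of rank at least $\varepsilon d$. Let $\phi=\eta(\Pi(V+\sqrt\tau W))$ be the estimate from Lemma 4, and put $\mathcal E=E|\phi-\Pi V|^2$.

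The covariance formula for Poisson sums gives $E|G-b|^2=\operatorname{tr}M\le2d$ and $E\langle G-b,\Pi V\rangle=\operatorname{tr}\Pi M\ge\varepsilon d/2$. Therefore
$$E\langle G-b,\phi\rangle\ge\varepsilon d/2-\sqrt{2d\mathcal E}.\tag{11}$$

The function $b=\int\xi\,d\mu$ satisfies $Eb=0$, $E[bw^T]=-M/\sigma$ and $E|b|^2\le2\Lambda d$. A posterior mean in Gaussian noise is the gradient of a convex function of the observation. Hence, with $r=\sqrt\rho=1/\ell$, the matrix function
$$H=-(\sigma/r)\,\nabla U_rb$$
is symmetric and positive semidefinite. Its Hermite expansion gives $EH=M$ and $E\operatorname{tr}H^2\le\sigma^2E|b|^2\le\Lambda^2d$.

The function $\bar\phi(W)=E[\phi|W]$ has Jacobian $\sqrt\tau F$, where $0\preceq F\preceq I$. For centered $f$, the Hermite expansion gives
$$E\langle f,g\rangle=\int_0^1E\operatorname{tr}(\nabla f^T\,U_x\nabla g)\,dx.$$
Apply this with $f=U_rb$ and $g=U_r\bar\phi$. Since $r^2\sqrt\tau=\sigma$, Lemma 3 yields
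$$E\langle b,\phi\rangle=E\langle U_rb,U_r\bar\phi\rangle=-\int_0^1E\operatorname{tr}(H\,U_{xr}F)\,dx=-\operatorname{tr}(M\,EF)+o(d).$$
Gaussian integration by parts gives $\operatorname{tr}EF=E\langle W,\phi-\Pi V\rangle/\sqrt\tau\le\sqrt{d\mathcal E}$. As $M\preceq2I$, (10) and (11) imply
$$\varepsilon d/2\le4\sqrt{d\mathcal E}+o(d).$$
By Lemma 4, $\mathcal E\le\operatorname{tr}\Pi M_1+4\sigma d/\ell$. Thus $\operatorname{tr}\Pi M_1\ge\varepsilon^2d/100$ for every projection of rank at least $\varepsilon d$. This proves the claim.

**Step 2: summing $m$ copies.** Regard $(\Theta_m,V_m)$ as built from $m$ independent copies of $(\Theta_1,V_1)$. Apply (10) with these copies as the summands and with $\sigma_1$ in place of $\sigma$. Now $E|G-b|^2\le2md$ and $E|b|^2\le2m^2d$, and the linear part of $b$ is $-mM_1w/\sigma_1$.

Let $\Pi_1$ project onto the eigenvectors of $M_1$ with eigenvalue at least $\varepsilon^2/100$. Put $\hat W=E[W|\Theta_m,V_m+\sqrt\tau W]$ and $\phi=\Pi_1\hat W$, and write $\|\phi\|^2=E|\phi|^2$. Since $\phi$ depends on $w$ only through $W$,
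$$E\langle b,\phi\rangle=E\langle U_\rho b(W),\phi\rangle\le-\frac{m\varepsilon^2}{100\sqrt\tau}\|\phi\|^2+\frac{\sigma_1^2}\tau\,m\sqrt{2d}\,\|\phi\| .$$
Substituting in (10) gives
$$\|\phi\|\le\frac{100\sqrt{2d}}{\varepsilon^2}\Big(\sqrt{\frac\tau m}+\frac{\ell^6}{\sqrt\tau}\Big).$$
Hence $E|\hat W|^2\le\varepsilon d+o(d)$ whenever $\ell^{13}\le\tau\le m/\ell$. In this range
$$\mathrm{mmse}(V_m|\Theta_m,V_m+\sqrt\tau W)=\tau\,(d-E|\hat W|^2)\ge(1-2\varepsilon)\tau d.$$
By (F1), the required information equals $\frac12\int_1^\infty\mathrm{mmse}\cdot\tau^{-2}\,d\tau$. Integrating over the stated range proves the lemma. If the range is empty, the lemma is trivial. ∎

## Appendix C. Proof of Lemma 2

Split the measurement noise by writing $X_i'=S+N_i'$ and $X_i=X_i'+N_i''$, where $N_i'$ has variance $(\ell^2-1)/T$. Then $S$ and $X_i'$ have correlation $1/\ell$. By (3), $N_i''$ has variance at least $1/(2s_i)$. Put $\vartheta_i=(i,X_i',u_i)$. Given $X_i'$, all variables of sensor $i$ are independent of $S$.

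**Choice of the projections.** Fix $j$ and put $\alpha=\Lambda^{-j\varepsilon}$. Define
$$\mathcal I(A)=\sum_iI(Y_i;A^{1/2}Y_i+w_i'\,|\,\vartheta_i).$$
Let $A$ minimize $\alpha\mathcal I(A)-\frac12\log\det A$ over $0\prec A\preceq I$. A minimizer exists because the objective is continuous and diverges as $A$ becomes singular. Comparison with $\Lambda^{-3}I$ shows that $\alpha\mathcal I(A)\le2n\ell$.

Let $\Pi_j$ project onto the eigenvectors of $A$ with eigenvalue above $1/2$. Then
$$\mathcal I(\Pi_j)\le2\,\mathcal I(\Pi_j/2)\le2\,\mathcal I(A)\le4n\ell/\alpha.$$
Let $\iota_i$ be the $i$-th term of $\mathcal I(\Pi_j)$. The chain rule and (F2), applied to the pair $(X_i',X_i)$, give
$$I(Y_i;\Pi_jY_i+w_i'|u_i)\le\iota_i+I(X_i';u_i,\Pi_jY_i+w_i')\le\iota_i+2\ell^2e_i\Big(\frac{np_i}{2q}+\iota_i\Big).$$
Summing over $i$ and using (3) proves (4).

**The complementary subspace.** Put $\tilde Y_i=(I-\Pi_j)A^{1/2}Y_i$, viewed as a vector in $\mathbb R^{d_j}$, and put $o_i=A^{1/2}Y_i+w_i'$. For $y\ge0$ define
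$$M_S(y)=\alpha\sum_iE\Big[\mathrm{Cov}\big(\tilde Y_i\,\big|\,\vartheta_i,o_i,\sqrt y\,\tilde Y_i+w_i''\big)\,\Big|\,S\Big],\qquad\bar M(y)=EM_S(y).$$
These matrices decrease with $y$. We use the minimality of $A$ twice.

First, compare $A$ with $A^{1/2}(I-xvv^T)A^{1/2}$, where $v$ is a unit vector in the kernel of $\Pi_j$. By (F1), $x\,v^T\bar M(0)v\le-\log(1-x)$. Letting $x\downarrow0$ gives $\bar M(0)\preceq I$.

Second, compare $A$ with $A+2\varepsilon(I-\Pi_j)A$, which is feasible. By (F1),
$$\int_0^{2\varepsilon}\operatorname{tr}\bar M(y)\,dy\ge d_j\log(1+2\varepsilon).$$
It follows that $\operatorname{tr}(I-\bar M(y))\le2\varepsilon n$ for $y\in\{0,\varepsilon\}$.

These bounds persist after conditioning on $S$. All the pairs $(S,X_i')$ have the same law as a single pair $(S,X')$. Hence $M_S(y)=E[H(X')|S]$ for a matrix function $H$ with $0\preceq H\preceq\Lambda I$. The upper bound holds because, given $X_i'$, the projection of $o_i$ estimates $\tilde Y_i$ with error covariance $I$.

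Apply Lemma 3 with $\rho=1/\ell$ and $F(S)=\operatorname{sign}(M_S(y)-\bar M(y))$. In trace norm, this gives $E\|M_S(y)-\bar M(y)\|_1=o(n)$. Consequently, for each $S$ there is a subspace on which
$$\tfrac12I\le M_S(\varepsilon)\le M_S(0)\le2I$$
as quadratic forms, and its expected dimension is at least $d_j-10\varepsilon n$.

**Entropy growth.** Given $S$, take a Poisson$(a)$ number of independent copies of $(\vartheta_i,Y_i)$ for each $i$. Let $V_{(a)}$ be the sum of the signals and $\Theta_{(a)}$ the side information. Define
$$\mathcal H(a)=I(V_{(a)};V_{(a)}+W\,|\,\Theta_{(a)},S),\qquad\mathcal H_A(a)=I(V_{(a)};A^{1/2}V_{(a)}+W\,|\,\Theta_{(a)},S).$$
Since $A\preceq I$, (F3) shows that each increment of $\mathcal H$ is at least the corresponding increment of $\mathcal H_A$.

Revealing $o_i$ for every copy costs information at most $a\mathcal I(A)$. By (F1), the remaining information is at most
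$$\frac a2\sum_i\mathrm{mmse}(A^{1/2}Y_i|\vartheta_i,o_i)\le a\mathcal I(A).$$
Hence $\mathcal H_A(\alpha/\ell)\le4n$.

For a lower bound, let $m=\lfloor\Lambda^\varepsilon/\ell\rfloor$. Condition on the $o_i$ and project onto the subspace found above. Neither operation increases $\mathcal H_A(m\alpha)$. For each $S$, Lemma 1 applies with $\sigma=\varepsilon^{-1/2}$ to the projected vectors $\tilde Y_i-E[\tilde Y_i|\vartheta_i,o_i]$, with side information $(\vartheta_i,o_i)$ and with $\mu$ equal to $\alpha$ times the sum of their conditional laws. Averaging over $S$, we obtain
$$\mathcal H(m\alpha)-\mathcal H(\alpha/\ell)\ge\frac{\varepsilon\ell}2d_j-8\varepsilon^2n\ell.\tag{12}$$
As $j$ varies, the intervals $(\alpha/\ell,\,m\alpha]$ are disjoint and lie in $(0,1/\ell]$. So the left sides of (12) add up to at most $\mathcal H(1/\ell)$.

**Return to the actual sum.** Define $\mathcal B(x)$ in the same way as $\mathcal H$, but with each sensor included once, independently with probability $x$. The derivatives of $\mathcal H$ and $\mathcal B$ are both sums over $i$ of the expected increment from adding a copy of sensor $i$.

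In the Poisson sum, discard all repeated copies and all existing copies of $i$. By (F3) this can only increase the increment, so $\mathcal H'(a)\le\mathcal B'(1-e^{-a})$. Integration gives
$$\mathcal H(1/\ell)\le e^{1/\ell}\,\mathcal B(1)\le e^{1/\ell}h_0\le h_0+O(n),$$
where we used $h_0\le\frac n2\log(1+\Lambda^4)$. Summing (12) over the at most $5/\varepsilon$ values of $j$ proves (5). ∎
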